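# Sharp sparsity limits for global minimizers of the bounded-loss adaptive LASSO in contaminated Gaussian regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Kurata and Hirose proposed robust criteria for tuning an adaptive LASSO built on the density power divergence. A criterion can succeed only if some tuning yields the true model. We determine the sparsity at which this becomes impossible in the presence of outliers. We consider global minimizers with a bounded loss and a known scale, a standard Gaussian design, and a fixed rate of contamination in the responses. The $s$ non-zero coefficients are of constant size, the dimension $P$ is superpolynomial in the sample size $n$, and $s\log P=o(n)$. For a LASSO fit followed by $k-1$ reweighted fits with a fixed knot, and for small contamination rates, we find the exact order of the optimally tuned worst-case error whenever it diverges. The error stays bounded if and only if $s=O((n/\log P)^{1-2^{-k}})$. Moreover, suppose that $\sqrt{n/\log P}\ll s\ll\sqrt{n/\log n}$. The adaptive LASSO started from the LASSO with the same loss can then be tuned to be consistent on clean data. At every positive contamination rate, however, there are outliers for which no tuning of its two steps gives the true model.

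## 1 Introduction

A variable selection method for high-dimensional regression should tolerate outliers and should find the necessary explanatory variables. Let us consider the normal linear regression model
$$
Y_i=x_i^\top\beta+\epsilon_i,\qquad \epsilon_i\overset{i.i.d.}{\sim}\mathrm N(0,1)\qquad(i=1,\dots,n),\tag{1}
$$
where $\beta\in\mathbb R^P$ has support $J$ of size $s$. With probability $r$, the $i$th response is drawn instead from an arbitrary distribution $\Xi_i$.

Kurata and Hirose [11] studied this problem with the divergence of Basu, Harris, Hjort and Jones (BHHJ) [1]. They fit an adaptive LASSO with SCAD-type weights and tune it by their criteria E-DBBC and GE-DBBC. As a valid initial estimator they name the BHHJ-based LASSO. They prove that the second-order effect of contamination on the criteria is bounded. For clean data with $\log P\asymp n^l$, they also prove selection consistency when
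$$
s=o\big(n^{\min\{l/2,\,(1-l)/2\}}\big).
$$
We ask how far this range can be extended when robustness and consistency are required on the same data.

Firstly, the theory of penalized estimators with bounded losses consists mainly of positive results. It includes influence functions and oracle properties [8], breakdown points [15], and error bounds [2, 12, 13]. The bounds of [12, 13] concern stationary points near the truth or in a bounded region. Nearly optimal rates are known for the convex Huber loss [3], and minimax rates under covariate-dependent response contamination were recently obtained in [4]. The lower bound of [19] for coordinate-separable penalties concerns squared loss and a specially constructed design. These results do not give the worst-case error of the best-tuned estimator with a bounded loss. Our first aim is therefore: (i) to determine this error.

Secondly, reweighting is the standard remedy for the bias of the LASSO [20, 21], and for convex losses one or two rounds suffice under the usual conditions [6]. Our second aim is: (ii) to determine what each round achieves when the loss is bounded and the data are contaminated.

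We work with global minimizers, a standard Gaussian design, coefficients of constant size and a fixed $r$. We assume $\log P/\log n\to\infty$ and $s\log P=o(n)$. Put
$$
\delta=\sqrt{\frac{2\log P}{n}},\qquad R_k=\big(r^{3/2}\delta\big)^{2^k-1}s^{2^{k-1}}.\tag{2}
$$
For small $r$ and weights with a fixed knot, the best-tuned worst-case error after $k$ fits is of exact order $R_k$ whenever $R_k\to\infty$. A single contamination defeats all tunings simultaneously. For the two-step procedure above, $(1-l)/2$ is the exact sparsity exponent up to which the true model remains available to a criterion. The restriction $l/2$ is not needed for this.

In Section 2 we define the estimators. Section 3 gives the lower bounds and the matching upper bounds, and Section 4 discusses their scope. The regularity conditions and all proofs are in the Appendix.

## 2 The LASSO-type regularization and its iteration

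### 2.1 Bounded losses and adaptive weights

For $\lambda>0$ and $w\in(0,1]^P$, define
$$
F_{\lambda,w}(\theta)=\frac1n\sum_{i=1}^n\rho(Y_i-x_i^\top\theta)+\lambda\|w\circ\theta\|_1,\tag{3}
$$
where $\circ$ is the element-wise product. The loss $\rho$ is even and rises from $\rho(0)=0$ to $\rho(\infty)=1$. Up to an affine transformation, the BHHJ loss with parameter $\alpha>0$ is $\rho(z)=1-e^{-\alpha z^2/2}$. Tukey's biweight is another example. Throughout, a *minimizer* is any global minimizer.

After normalization, the weight function of [11], which modifies the SCAD derivative [5], is
$$
h_t(y)=\frac1{1+q}\left[q+\min\left\{1,\frac{(at-y)_+}{(a-1)t}\right\}\right],\qquad a>2.
$$
We call $t$ the *knot*. Note that $h_t(y)=1$ for $y\le t$. We take $q=n^{-2}$ as in [11], although the lower bounds do not depend on this choice.

### 2.2 Chains of reweighted estimators

Set $\hat\beta^{[0]}=0$. A *$k$-step chain with knot $t$* is a sequence $\hat\beta^{[1]},\dots,\hat\beta^{[k]}$ in which $\hat\beta^{[m]}$ minimizes (3) for some $\lambda_m>0$ and some weights satisfying
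$$
w_j=1\quad\text{whenever }|\hat\beta^{[m-1]}_j|\le t.
$$
The other weights and the $\lambda_m$ may depend in any way on the data, and even on $\beta$. The first step is always the unweighted LASSO. The chain is a *SCAD chain* if $w_j=h_t(|\hat\beta_j^{[m-1]}|)$.

A *selection step* is one further minimizer of (3), with weights $w_j=h_{t'}(|\hat\beta^{[k]}_j|)$. Its knot is tied to its regularization parameter by $\lambda/\chi\le t'\le\chi\lambda$, where $\chi\ge1$ is fixed. The constant $\chi$ accounts for our normalization of the loss and the weights.

The estimator of [11], started from the BHHJ-based LASSO, is thus a one-step chain followed by a selection step. We call it the *two-step procedure*.

## 3 Limits of robustness and selection consistency in the high-dimensional regression

All results assume (A-1)–(A-4) in Assumption 1 of Appendix A. The rate in (2) satisfies $R_0=\sqrt s$ and $R_k=r^{3/2}\delta R_{k-1}^2$. For fixed $r>0$, it diverges exactly when $s/(n/\log P)^{1-2^{-k}}\to\infty$.

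### 3.1 Robustness of the reweighted estimators

We begin with the lower bound for aim (i).

**Theorem 1.** *Fix $k\ge1$, $t\in(0,1/2]$ and $r\in(0,1)$. Let all non-zero coefficients equal $1$, and suppose $R_k\to\infty$. There are outlier distributions $\Xi_i$ and a constant $c=c(k,t)>0$ such that, with probability tending to one, every $k$-step chain with knot $t$ satisfies*
$$
\#\{j\in J:|\hat\beta^{[k]}_j|\le t\}\ge4c^2R_k^2,\qquad\text{and hence}\qquad\|\hat\beta^{[k]}-\beta\|_2\ge cR_k.
$$

Each $\Xi_i$ in the construction is a finite mixture of normal distributions that depends on the design only through $x_i$. The next theorem shows that the bound has the right order in $n$, $P$, $s$ and $r$.

**Theorem 2.** *Fix $k\ge1$ and $t\in(0,1/(2a)]$. There are constants $r_0=r_0(\rho)>0$ and $C=C(\rho,k,B)$, with $B$ as in (A-2), for which the following holds. For each fixed $r\in(0,r_0]$, there are $\lambda_1,\dots,\lambda_k$ depending only on $(n,P,s,B,r,\rho)$ such that the SCAD chain satisfies*
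$$
\|\hat\beta^{[k]}-\beta\|_2\le C(\sqrt r+R_k)
$$
*with probability tending to one, simultaneously for all values of the contaminated responses.*

For small fixed $r$, a $k$-step chain can therefore keep its worst-case error bounded if and only if $s=O((n/\log P)^{1-2^{-k}})$. The successive exponents are $1/2,\ 3/4,\ 7/8,\dots$

### 3.2 Model selection consistency under contamination

We now turn to the support, which completes aim (ii).

**Theorem 3.** *Under the conditions of Theorem 1, fix $M<\infty$. There are outlier distributions such that, with probability tending to one, the following holds for every $k$-step chain with knot $t$ and every $\lambda>0$. No selection step has both support $J$ and $L^2$-error at most $M$. If $s^2\log n=o(n)$, no selection step has support $J$ at all.*

**Theorem 4.** *Fix $k\ge1$ and $t\in(0,1/(2a)]$, and use a selection step with $t'=t$. With probability tending to one, it has support $J$ and $L^2$-error at most $1/2$ in each of the following cases.*

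*(a) The rate $r\in(0,r_1]$ is fixed, where $r_1=r_1(\rho,t,\chi)>0$, and $R_k\to0$. The chain is that of Theorem 2, and the outliers are arbitrary.*

*(b) The data are clean, $k=1$, and $\lambda_1=\min\{\delta^2,1/(2Bs)\}$.*

Taking $k=1$ gives the following statement in the parametrization of [11].

**Corollary 1.** *Let $\log P\asymp n^l$ with $0<l<1$, and let $s\asymp n^\zeta$ with $0<\zeta<1-l$. Let the non-zero coefficients equal $1$. For every $\alpha>0$, the two-step procedure has the following properties.*

1. *On clean data, it can be tuned to be selection consistent.*
2. *If $\zeta<(1-l)/2$, it can be tuned to be selection consistent under arbitrary contamination of a sufficiently small fixed rate.*
3. *If $(1-l)/2<\zeta<1/2$, then for every fixed $r\in(0,1)$ there is a contamination under which the probability that some pair of regularization parameters yields the true model tends to zero.*

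The third statement applies to the E-DBBC, the GE-DBBC, cross-validation and every other rule that chooses among these fits.

### 3.3 On the form of the rate

The following heuristic explains (2). Write $\Lambda=\|w\circ\beta\|_1$. Since $F_{\lambda,w}(0)\le1$, the estimator gives up the signal unless $\lambda\lesssim1/\Lambda$.

For such a small $\lambda$, the unnecessary variables become cheap. They can reproduce any $v\in\mathbb R^n$ at a penalty of about $\lambda\|v\|_2/(\delta\sqrt n)$. Reproducing a fraction $r$ of outliers of size $W$ costs $\lambda\sqrt rW/\delta$, whereas ignoring them costs $r$. Outliers up to size $W\asymp\sqrt r\,\delta\Lambda$ are therefore fitted.

The cost of fitting is a Euclidean norm, so these outliers act as they would in least squares. They move the coefficients by $rW\asymp r^{3/2}\delta\Lambda$. A displacement of length $R$ can erase $R^2$ unit coefficients, and these receive full weight in the next step. This gives the recursion $R\mapsto r^{3/2}\delta R^2$. The proof of Theorem 1 places one group of outliers at each of the $k$ resulting scales.

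## 4 Discussion

Boundedness of the loss protects the value of a criterion against outliers. Combined with an $L^1$-penalty, it also limits the sparsity that the underlying estimator can handle robustly. The limit belongs to the procedure: by Theorem 4, every exponent $\zeta<1-l$ is reached after finitely many reweightings.

Our results do not contradict [11]. Its consistency theorem concerns clean data and a bounded design, and its oracle property concerns an optimizer near $\beta$. We use the Gaussian design of its simulations and the global minimizer by which its estimator is defined.

The lower bounds do not cover local solutions reached from a good starting value, an initial estimator with a convex loss, or an estimated scale. The upper bounds use tunings that depend on $s$, $r$ and the size of the coefficients. We do not claim that a particular criterion finds those tunings.

## Appendix A. On the regularity conditions

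**Assumption 1.**

- **(A-1)** The matrix $X=(x_1,\dots,x_n)^\top$ has i.i.d. $\mathrm N(0,1)$ entries and is independent of $\epsilon$.
- **(A-2)** We have $\log P/\log n\to\infty$, $s\ge1$ and $s\delta^2\to0$. For a constant $B$, $1\le|\beta_j|\le B$ for all $j\in J$.
- **(A-3)** Each observation is contaminated with a fixed probability $r$, independently of the others and of $(X,\epsilon)$. The distributions $\Xi_i$ may depend on $X$ and $\beta$.
- **(A-4)** The loss $\rho$ does not depend on $n$. It is even and non-decreasing on $[0,\infty)$, with $\rho(0)=0$, $\rho(\infty)=1$ and $\rho(z)\ge c_0\min\{z^2,1\}$ for some $c_0>0$. Its derivative $\psi$ is Lipschitz and of bounded variation, and $z\psi(z)\to0$ as $z\to\infty$.

Conditionally on $X$, (A-3) is the mixture model of [11]. Condition (A-4) holds for the BHHJ loss and for Tukey's biweight.

## Appendix B. Proofs of theorems

For $y\in\mathbb R^n$, write $\|y\|_n=\|y\|_2/\sqrt n$ and $\bar\rho(y)=n^{-1}\sum_i\rho(y_i)$. For any vector $y$, let $y_D$ be $y$ with the entries outside $D$ set to zero. The letter $Z$ denotes a standard normal variable, and $L(\sigma)=\mathbf E\rho(\sqrt{1+\sigma^2}Z)$. The function $L$ is continuous and strictly increasing, with $L(\infty)=1$.

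### B.1 Two properties of the Gaussian design

The first lemma is the $L^1$-quotient property [7, 18] with its sharp constant.

**Lemma 1.** *With probability tending to one, all columns of $X$ have norm at most $2\sqrt n$, and every $v\in\mathbb R^n$ equals $Xu$ for some $u$ with $\delta\|u\|_1\le(1+o(1))\|v\|_n$.*

*Proof.* The column bound fails with probability at most $Pe^{-n/2}\to0$. Define $y$ by $\mathbf P(|Z|>y)=n^2/P$, so that $y\sim\sqrt{2\log P}$. For a fixed unit vector $b$, we have $\mathbf P(\|X^\top b\|_\infty\le y)\le e^{-n^2}$.

A $1/n$-net of the unit sphere needs at most $(3n)^n$ points. Hence, with probability tending to one, $\|X^\top b\|_\infty\ge y-2/\sqrt n$ for all unit vectors $b$. The symmetric convex hull of the columns then contains the Euclidean ball of that radius. ∎

The second lemma adapts the use of Gordon's inequality for interpolators [10] and for empirical laws of projections [14].

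**Lemma 2.** *Let $I_1,\dots,I_n$ be i.i.d. labels with a fixed law on a finite set of integers, independent of $(X,\epsilon)$. Let $Q$ be a deterministic $P\times d$ matrix with orthonormal columns, where $d\ge0$ is fixed. Put $\Pi=QQ^\top$ and $\Delta^\perp=\Delta-\Pi\Delta$. There is $\eta_n\to0$ such that, with probability tending to one, every $\Delta\in\mathbb R^P$ has a decomposition*
$$
X\Delta=N+v,\qquad N=X\Pi\Delta+\|\Delta^\perp\|_2\,g,\qquad\|v\|_n\le\delta\|\Delta\|_1.
$$
*Here $g=g(\Delta)$ is such that the empirical law of $(I_i,\epsilon_i,Q^\top x_i,g_i)$ is within quadratic Wasserstein distance $\eta_n$ of the product of the label law and the standard normal law on $\mathbb R^{d+2}$.*

*Proof.* We use the Gaussian min-max theorem ([9]; [16, Theorem II.1(i)]) in the following form. Let $G,g,g'$ have independent standard normal entries, and let $\mathcal K$ be a compact set of pairs $(\Delta,y)$. Then
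$$
\mathbf P\Big(\min_{\mathcal K}\|G\Delta^\perp-y\|_2\le0\Big)\le2\,\mathbf P\Big(\min_{\mathcal K}\Big\{\big\|\|\Delta^\perp\|_2g-y\big\|_2+g'^\top\Delta^\perp\Big\}\le0\Big).
$$
To obtain this form, write the norm as a maximum over the unit sphere. Apply the theorem with minimization variable $(\Delta^\perp,\varepsilon\Delta,\varepsilon y)$ at a positive level. Then let $\varepsilon$, and afterwards the level, decrease to zero.

Condition on $(I,\epsilon,XQ)$. The process $X\Delta^\perp$ then has the law of $G\Delta^\perp$. Let $\mathcal G$ be the compact set of vectors with the stated Wasserstein property. If $\eta_n\to0$ slowly enough, an independent Gaussian vector $g$ lies in $\mathcal G$ with probability tending to one. A union bound gives $\|g'^\perp\|_\infty\le\sqrt{2\log P}$ with probability tending to one.

On these two events, the expression in braces is positive throughout the open set
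$$
\Big\{(\Delta,y):\min_{\tilde g\in\mathcal G}\big\|y-\|\Delta^\perp\|_2\tilde g\big\|_n>\delta\|\Delta\|_1\Big\}.
$$
Exhausting this set by compact sets shows that, with probability tending to one, it contains no pair $(\Delta,X\Delta^\perp)$. ∎

### B.2 Basic inequalities

We work on the events of Lemmas 1 and 2, where the arguments are deterministic. To prove a statement for all large $n$, take any sequence of sample points, tunings and minimizers. It is enough to verify the statement along a subsequence. We may therefore assume that each scalar quantity below converges, possibly to infinity.

Let $\theta=\beta+\Delta$ minimize $F=F_{\lambda,w}$. Suppose that $w_j=1$ outside a set $T\supset J$ with $\gamma:=\delta\sqrt{|T|}\to0$. Decompose $X\Delta=N+v$ by Lemma 2, and put
$$
\sigma=\|\Delta\|_2,\quad\kappa=\lambda/\delta,\quad\Lambda=\|w\circ\beta\|_1,\quad z=Y-X\beta,\quad e=z-X\Delta.
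$$

The empirical law of $N/\sigma$ can be coupled with $Z$ at $L^2$-distance $o(1)$. Since $\mathbf EZ^4=3$, the Cauchy–Schwarz inequality gives, uniformly over sets of rows $D$,
$$
\|N_D\|_n^2\le\sigma^2\big\{\sqrt{3|D|/n}+o(1)\big\}.\tag{4}
$$
The same holds for $\epsilon-N$, with $1+\sigma^2$ in place of $\sigma^2$.

We have $\delta\|\Delta_T\|_1\le\gamma\sigma$ and $F(\theta)\le F(0)\le1$. Therefore
$$
1\ge\lambda\|w\circ\theta\|_1\ge\max\big\{\kappa(\|v\|_n-\gamma\sigma),\ \lambda\Lambda+\kappa(\|v\|_n-2\gamma\sigma)\big\}.\tag{5}
$$

Take any $\Delta'$ supported on $J$ and any $v'\in\mathbb R^n$. Write $v'=Xu$ by Lemma 1, and compare $\theta$ with $\beta+\Delta'+u$. This gives
$$
F(\theta)\le\bar\rho(z-X\Delta'-v')+\lambda\Lambda+\kappa\{(1+o(1))\|v'\|_n+\gamma\|\Delta'\|_2\}.\tag{6}
$$
Together with (5), it follows that
$$
\bar\rho(e)+\kappa\|v\|_n\le\bar\rho(z-X\Delta'-v')+\kappa\|v'\|_n+o(\kappa)\,(\sigma+\|\Delta'\|_2+\|v'\|_n).\tag{7}
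$$

Finally, let $D$ be a set of rows on which $z_i-\epsilon_i$ takes a bounded number of values. Then
$$
\sigma\to\infty\ \text{ and }\ \kappa\sigma\to\infty\quad\Longrightarrow\quad\bar\rho(e_D)=|D|/n-o(1).\tag{8}
$$
Indeed, (5) gives $\|\epsilon-v\|_n=o(\sigma)$, and the empirical law of $N/\sigma$ has a continuous limit. Hence only $o(n)$ of the residuals in $D$ lie in any fixed bounded interval.

### B.3 Proof of Theorem 1

**The contamination.** Put $p=rt^2/(100k)$ and $s_0=s$. For $1\le m\le k$, define
$$
s_m=\Big\lfloor\frac{p^3\delta^2s_{m-1}^2}{36}\Big\rfloor,\qquad\mu_m=1-(m-1)p,\qquad W_m=\frac{\mu_m}{p}\sqrt{\frac{\pi s_m}{2}}.
$$
By induction, $s_m\sim c_mR_m^2$ for constants $c_m=c_m(k,t)>0$. Thus $s_m\to\infty$ and $s_m/s_{m-1}\to0$, so that $W_1\gg\dots\gg W_k\gg1$.

Choose disjoint sets $J_m\subset J$ of sizes $s_m$, and put $u_m=\mathbf 1_{J_m}/\sqrt{s_m}$. Let $u_0$ be the coordinate vector of a fixed index $j_0\notin J$.

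An observation receives label $0$ with probability $r/2$, each label $m\in\{1,\dots,k\}$ with probability $p$, and label $-1$ otherwise. Set $z_i=\epsilon_i+S_i$, where
$$
S_i=\begin{cases}0&(I_i=-1),\\ \operatorname{sign}(u_0^\top x_i)&(I_i=0),\\ -W_m\operatorname{sign}(u_m^\top x_i)&(I_i=m\ge1).\end{cases}
$$
Since $r/2+kp\le r$, this is a contamination as in (A-3). Label $0$ is needed only for Theorem 3. We apply Lemma 2 with $Q=(u_0,\dots,u_k)$.

**Lemma 3.** *Let $1\le m\le k$. Suppose that $w_j=1$ outside a set $T\supset J$ with $|T|\le ks$, and that $\Lambda\ge s_{m-1}/2$. For large $n$ and every $\lambda>0$, every minimizer $\theta$ satisfies*
$$
\#\{j\in J:|\theta_j|\le t\}\ge s_m/2,\qquad\#\{j\notin T:|\theta_j|>t\}\le s.
$$

The theorem follows by induction. At the first step, $T=J$ and $\Lambda=s$. After step $m$, Lemma 3 shows that the next weights have $\Lambda\ge s_m/2$ and equal $1$ outside a set of size at most $(m+1)s$. After step $k$, at least $s_k/2$ coordinates in $J$ are at most $t\le1/2$ in absolute value.

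*Proof of Lemma 3.*

**(The case where the signal is given up.)** Suppose $\|w\circ\theta\|_1=o(\Lambda)$. The coordinates exceeding $t$ then have total weight $o(\Lambda)$. So at least $(1-o(1))\Lambda\ge s_m$ coordinates in $J$ do not exceed $t$, and only $o(s)$ coordinates outside $T$ do. This proves the lemma in this case.

**(A bound on $\lambda$ in the remaining case.)** We may now assume that $\|w\circ\theta\|_1/\Lambda$ is bounded away from zero. By (5), $\lambda\Lambda=O(1)$. Since $\delta s_{m-1}\to\infty$, it follows that $\kappa\to0$.

If $\kappa\sigma\to\infty$, then (8) gives $\bar\rho(e)\to1$. This forces $\lambda\|w\circ\theta\|_1\to0$, and hence $\lambda\Lambda\to0$. But then $F(\beta)\le r+(1-r)L(0)+o(1)$, which is eventually less than $F(\theta)$. This contradicts minimality.

Thus $\kappa\sigma=O(1)$. Put $\tau=\sigma+\|v\|_n$. By (5), $\kappa\tau=O(1)$ and $\lambda\Lambda\le1+o(1)$. Therefore, for large $n$,
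$$
\kappa W_m\le\frac{2+o(1)}{\delta s_{m-1}}\cdot\sqrt{\frac\pi2}\,\frac{\sqrt p\,\delta s_{m-1}}6\le\frac{\sqrt p}2.\tag{9}
$$

**(Passing through the scales.)** Let $\mathrm H_1$ be the empty condition. For $\ell\ge2$, let $\mathrm H_\ell$ be the condition
$$
\tau=o(W_{\ell-1})\quad\text{and}\quad\lim\kappa W_{\ell-1}\ge\sqrt p.
$$
We show that, for $\ell\le m$, condition $\mathrm H_\ell$ implies either $\mathrm H_{\ell+1}$ or
$$
\|\Delta+\mathbf 1_{J_\ell}\|_2^2\le(44p+o(1))s_\ell.\tag{10}
$$

This suffices. By (9), $\mathrm H_{m+1}$ is false, so (10) holds for some $\ell\le m$. Since $p\le t^2/100$, at most $s_\ell/2$ coordinates of $\theta-\mathbf 1_{J\setminus J_\ell}$ then exceed $t$ in absolute value. Both conclusions of the lemma follow.

Assume $\mathrm H_\ell$, and put $\omega=\tau+W_\ell$ and $\mu=\mu_\ell$. If $\kappa\omega\to\infty$, then $\mathrm H_{\ell+1}$ holds, because $\kappa\tau=O(1)$. So suppose that $\kappa\omega\to\bar\kappa<\infty$. Let $\bar\sigma$, $V$ and $W$ be the limits of $\sigma/\omega$, $\|v\|_n/\omega$ and $W_\ell/\omega$. They sum to $1$.

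**(Removing the larger outliers.)** Let $\mathcal R$ be the set of rows whose label is not in $\{1,\dots,\ell-1\}$. Its density tends to $\mu$. By (A-4), as $|S|\to\infty$,
$$
|\rho(S-y)-\rho(S)|\le o(1)\,|y|/|S|+4y^2/S^2\qquad\text{uniformly in }y.
$$
The first term covers $|y|\le|S|/2$, and the second covers the remaining values.

Consequently, for $\ell\ge2$, perturbing $S$ by a vector of norm $\|y\|_n=O(\omega)$ changes the loss outside $\mathcal R$ by $o(\omega/W_{\ell-1})=o(\kappa\omega)$. The losses outside $\mathcal R$ therefore cancel, up to $o(\kappa\omega)$, in the two comparisons below.

Let $S'$ be $S$ restricted to label $\ell$. Then $\|z_{\mathcal R}-S'\|_n=o(\omega)$. Using Lemma 2, $\mathbf E|Z|=\sqrt{2/\pi}$ and the definition of $W_\ell$, we obtain
$$
\|(S'-N)_{\mathcal R}\|_n^2=pW_\ell^2-\mu s_\ell+\mu\|\Delta+\mathbf 1_{J_\ell}\|_2^2+o(\omega^2).\tag{11}
$$
Define $V_*\ge0$ by
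$$
V_*^2=\lim\frac{pW_\ell^2-\mu s_\ell}{\omega^2}=pW^2\Big(1-\frac{2p}{\pi\mu}\Big).
$$

**(Two comparisons.)** First apply (7) with $\Delta'=-\mathbf 1_{J_\ell}$ and $v'=(z-X\Delta')_{\mathcal R}$. This fits every row in $\mathcal R$, and (11) applied to $\Delta'$ gives $\|v'\|_n/\omega\to V_*$.

Next apply (7) with $\Delta'=0$ and with $v'$ equal to $z$ restricted to the rows of $\mathcal R$ not labelled $\ell$. Here $\|v'\|_n=o(\omega)$, and the loss on $\mathcal R$ is at most $p+o(1)$. The two comparisons give
$$
\bar\rho(e_{\mathcal R})+\kappa\|v\|_n\le\min\{\kappa\omega V_*,\ p+o(1)\}+o(\kappa\omega).
$$

Put $A=\{i\in\mathcal R:|e_i|>\sqrt\omega\}$, $K=\mathcal R\setminus A$ and $\xi=\lim|A|/n$. Since $\rho(\sqrt\omega)\to1$, we conclude that
$$
\xi+\bar\kappa V\le\min\{\bar\kappa V_*,p\},\qquad V\le V_*.\tag{12}
$$
Set $f=1-\xi/p\in[0,1]$. If $\bar\kappa>0$, bound the minimum in (12) by $f\bar\kappa V_*+(1-f)p$. If $\bar\kappa=0$, then $f=1$. In both cases,
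$$
V\le fV_*.\tag{13}
$$

**(A group of outliers is either ignored or almost entirely fitted.)** We have $v=z-N-e$ and $\|e_K\|_n=o(\omega)$. Hence
$$
V^2\ge\lim\|(S'-N)_K\|_n^2/\omega^2.\tag{14}
$$
The rows of $K$ with label $\ell$ have limiting density $p'\ge fp$. The squared norm of $N/\omega$ on these rows is at most $p\bar\sigma^2+o(1)$. By (4), its squared norm on $K$ has limit at least $(\mu-\sqrt{3\xi})\bar\sigma^2\ge\bar\sigma^2/2$. Expanding (14) and using (13) gives
$$
f^2pW^2\ge V^2\ge p'W^2-2\sqrt{pp'}\,W\bar\sigma+\frac{\bar\sigma^2}2\ge(1-4p)fpW^2+\frac{\bar\sigma^2}4.
$$

If $fW=0$, then $V=\bar\sigma=0$. So $W=1$, $f=0$ and $\xi=p$. Now (12) gives $p\le\bar\kappa\sqrt p$, and $\mathrm H_{\ell+1}$ holds.

If $fW>0$, then $f\ge1-4p$, that is, $\xi\le4p^2$. Put
$$
D=\lim\|\Delta+\mathbf 1_{J_\ell}\|_2/\omega,\qquad D_0=\lim\sqrt{s_\ell}/\omega>0.
$$
By (4) and $(x+y)^2\le\frac32x^2+3y^2$, the rows in $A$ contribute at most $\frac32\xi W^2+3\sqrt{3\xi}\,\bar\sigma^2$ to the limit of (11) divided by $\omega^2$. Thus (11), (13) and (14) give
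$$
\mu D^2\le-(1-f^2)V_*^2+\tfrac32\xi W^2+3\sqrt{3\xi}\,\bar\sigma^2.
$$
Since $kp\le1/100$,
$$
(1-f^2)V_*^2=(1+f)\Big(1-\frac{2p}{\pi\mu}\Big)\xi W^2\ge\tfrac32\xi W^2.
$$
Therefore $\mu D^2\le11p\bar\sigma^2\le22p(D^2+D_0^2)$. As $\mu-22p\ge1/2$, we obtain $D^2\le44pD_0^2$, which is (10). ∎

### B.4 Proof of Theorem 2

Apply Lemma 2 with $d=0$ and with the contamination indicators as labels. Let $\mathcal C$ and $\mathcal O$ be the sets of clean and contaminated rows. The events used do not involve the contaminated responses.

Put $\mathcal L=\bar\rho(e_{\mathcal C})$. Split $\mathcal C$ into $A=\{i\in\mathcal C:|e_i|>1\}$ and $K=\mathcal C\setminus A$. By (A-4), $|A|/n+\|e_K\|_n^2\le\mathcal L/c_0$. On $K$ we have $v=(\epsilon-N)-e$. Expanding the square and applying (4) to $\epsilon-N$ on $A$ gives
$$
\|v_{\mathcal C}\|_n^2\ge(1+\sigma^2)\big\{1-r-4\sqrt{\mathcal L/c_0}-o(1)\big\}.\tag{15}
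$$

Choose $r_0>0$ with $2r_0+4\sqrt{2r_0/c_0}\le1/2$, and put $C_0=9+4/\sqrt{c_0}$. Since $c_0\le1$, we have $r_0\le1/128$.

**Lemma 4.** *In the setting of B.2, suppose that $0<r\le r_0$, $\kappa\le r$ and $\lambda\Lambda\le1/2$. Then $\sigma\le C_0r^{3/2}/\kappa$ for large $n$.*

*Proof.* Take $\Delta'=0$ and $v'=\epsilon_{\mathcal C}$. By (6), $F(\theta)\le1/2+2r+o(1)$, and $1/2+2r<1-r$. Thus (8), with $D=\mathcal C$, shows that $\kappa\sigma=O(1)$.

Put $\omega=r/\kappa\ge1$, so that $\sigma=O(\omega)$. With the same $\Delta'$ and $v'$, (7) gives
$$
\mathcal L\le2r+o(1),\qquad\|v\|_n\le(2+o(1))\omega.\tag{16}
$$

Next take $\Delta'=0$ and $v'=\epsilon_{\mathcal C}+(X\Delta)_{\mathcal O}$. This competitor fits every clean row and has the same residuals as $\theta$ on $\mathcal O$. Hence (7) gives $\|v'\|_n-\|v\|_n\ge\omega\mathcal L/r-o(\omega)$. Since $1/2\le\|v'\|_n=O(\omega)$,
$$
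\|v'\|_n^2-\|v\|_n^2\ge\mathcal L/(2r)-o(\omega^2).
$$
On the other hand, $v'_{\mathcal O}=N_{\mathcal O}+v_{\mathcal O}$ and $\|N_{\mathcal O}\|_n^2=(r+o(1))\sigma^2$. So (15) gives
$$
\|v'\|_n^2-\|v\|_n^2\le-(1-2r)\sigma^2+2\sqrt r\,\sigma\|v\|_n+4(1+\sigma^2)\sqrt{\mathcal L/c_0}+o(\omega^2).
$$
Combine these two inequalities with (16) and with $4\sqrt{\mathcal L/c_0}-\mathcal L/(2r)\le8r/c_0$. The result is
$$
\sigma^2/2\le4\sqrt r\,\sigma\omega+8r/c_0+o(\omega^2).
$$
Therefore $\sigma\le(8+4/\sqrt{c_0}+o(1))\sqrt r\,\omega$. ∎

To prove the theorem, define
$$
b_0=B\sqrt s,\qquad\lambda_m=\min\Big\{r\delta,\frac1{10b_{m-1}^2}\Big\},\qquad b_m=C_0\max\{\sqrt r,\ 10r^{3/2}\delta b_{m-1}^2\}.
$$
By induction, $b_m\le C(\sqrt r+R_m)$ and $b_m^2=O(s)$.

Suppose that $\|\hat\beta^{[m-1]}-\beta\|_2\le b_{m-1}$, as is true for $m=1$. The next weights then equal $1$ outside a set containing $J$ and of size at most $s+b_{m-1}^2/t^2=O(s)$.

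For $j\in J$, either $w_j\le q$ or $|\hat\beta_j^{[m-1]}|<1/2$. In the latter case, $|\beta_j|\le4(\hat\beta_j^{[m-1]}-\beta_j)^2$. Thus $\Lambda\le qBs+4b_{m-1}^2$, and $\lambda_m\Lambda\le1/2$ for large $n$. Lemma 4 now gives $\|\hat\beta^{[m]}-\beta\|_2\le b_m$. ∎

### B.5 Proof of Theorem 3

We use the contamination of B.3 with a smaller knot $t_1\le t$, chosen below. Every chain with knot $t$ is also a chain with knot $t_1$. Put $c_*=(1-r)(1-L(0))$. We will have $t_1^2\le c_*$, and hence $kp\le c_*/100$.

For $\Delta$ supported on $J$, define
$$
U_j(\Delta)=\frac1n\sum_i\psi(z_i-x_i^\top\Delta)x_{ij}\qquad(j\in J\cup\{j_0\}).
$$
A minimizer with support $J$ satisfies the first-order conditions
$$
|U_j|=\lambda w_j\quad(j\in J),\qquad|U_{j_0}|\le\lambda.\tag{17}
$$

We also have, with the supremum over $\Delta$ supported on $J$,
$$
\sup_\Delta\big\{\|U-\mathbf EU\|_2+|\bar\rho(z-X\Delta)-\mathbf E\bar\rho(z-X\Delta)|\big\}=O_P\big(\sqrt{s\log n/n}\big).\tag{18}
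$$
Indeed, $\psi$ and $\rho$ have bounded variation, so it suffices to replace them by indicators of half-spaces in $(z_i,(x_{ij})_{j\in J})$. These produce at most $(n+1)^{s+2}$ patterns on the sample. Symmetrize, and use a $1/2$-net of the unit sphere with at most $5^{s+1}$ points. The submatrix of $X$ with columns $J\cup\{j_0\}$ has expected operator norm $O(\sqrt n)$. The maximal inequality for sub-Gaussian variables then gives (18).

**(Support $J$ implies a bounded error when $s^2\log n=o(n)$.)** We have $|\beta_j|-|\theta_j|\le\min\{|\Delta_j|,1\}$. Thus (17) and (18) give
$$
0\le F(\beta)-F(\theta)\le1-c_*-\mathbf E\bar\rho(z-X\Delta)+\sigma\|\mathbf EU_J\|_2+o_P(1),\tag{19}
$$
where the expectations are taken with $\Delta$ held fixed. Write $x_i^\top\Delta=\sigma Z$, and let $\phi$ be the standard normal density. Note that $\int|\psi|=2$.

Given label $-1$ or $0$, the error $z_i$ has a fixed law and is independent of $(x_{ij})_{j\in J}$. As $\sigma\to\infty$, the conditional expected loss tends to $1$. The conditional contribution to $\sigma\|\mathbf EU_J\|_2$ is
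$$
\sigma\,\big|\mathbf E[Z\psi(z_i-\sigma Z)]\big|=\Big|\mathbf E\int\psi(y)\,\frac{z_i-y}\sigma\,\phi\Big(\frac{z_i-y}\sigma\Big)dy\Big|,
$$
which tends to zero by dominated convergence.

Given a label $m\ge1$, bound $|\psi(z_i-\sigma Z)|$ by $\sum_\pm|\psi(\epsilon_i\pm W_m-\sigma Z)|$. Every unit vector $b$ satisfies $\mathbf E(|b^\top x_i|\mid Z)\le1+|Z|$. The conditional contribution is therefore at most $4\sup_y(1+|y|)\phi(y)\le3$.

Hence the right side of (19) is at most $-c_*+4kp+\varepsilon(\sigma)+o_P(1)$. Here the function $\varepsilon$ depends only on $\rho$ and vanishes at infinity. It follows that $\sigma\le M_0$ for a constant $M_0=M_0(r,\rho)$. We enlarge $M$ so that $M\ge M_0$.

**(Support $J$ with a bounded error is impossible.)** Only label $0$ contributes to $\mathbf EU_{j_0}$, and
$$
\mathbf EU_{j_0}=\frac r2\sqrt{\frac2\pi}\ \mathbf E\psi\big(1+\sqrt{1+\sigma^2}Z\big).
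$$
This is positive, because $\psi$ is odd, non-negative on $[0,\infty)$ and not identically zero. By continuity, it is at least $2m_0$ for $\sigma\le M$, where $m_0=m_0(r,M,\rho)>0$. We now fix $t_1=\min\{t,\sqrt{c_*},m_0/\chi\}$.

Suppose that a selection step has support $J$ and $\sigma\le M$. By (17) and (18), $\lambda\ge m_0$, so its knot is at least $t_1$. By B.3, at least $s_k/2$ coordinates in $J$ have weight $1$. Then (17) gives $\|U_J\|_2^2\ge m_0^2s_k/2\to\infty$.

However, $\|U_J\|_2\le\|\psi\|_\infty\|X_J\|_{\mathrm{op}}/\sqrt n=O_P(1)$, where $X_J$ is the submatrix with columns $J$. This is a contradiction. ∎

### B.6 Proof of Theorem 4

We use the notation of B.4, and first show that $\|\hat\beta^{[k]}-\beta\|_2\le t$ for large $n$.

In case (a), $R_k\to0$ implies $b_k=C_0\sqrt r$ for large $n$. This is at most $t$ if $r_1\le r_0$ is small enough.

In case (b), $\kappa\to0$ and $\lambda_1\Lambda\le1/2$. Take $\Delta'=0$ and $v'=\epsilon$. By (6) and (8), $\kappa\sigma=O(1)$. Then (7) gives $\mathcal L\to0$ and $\|v\|_n\le1+o(1+\sigma)$. Inequality (15) with $r=0$ forces $\sigma\to0$. This parallels the known consistency of minimum $L^1$-norm interpolation [10, 17].

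In both cases, the weights of the selection step are therefore $1$ outside $J$ and at most $q$ on $J$. Also $t/\chi\le\lambda\le\chi t$. For this step we thus have $T=J$, $\lambda\Lambda\to0$ and $\kappa\to\infty$. By (5), $\|v\|_n=o(1+\sigma)$.

Let $\sigma\to\sigma_\infty\in[0,\infty]$. Lemma 2 and (8) give $\bar\rho(e_{\mathcal C})\to(1-r)L(\sigma_\infty)$. From $F(\theta)\le F(\beta)$, we obtain
$$
L(\sigma_\infty)-L(0)\le r/(1-r).
$$
Thus $\sigma_\infty$ is as small as we wish when $r_1$ is small, and it is zero when $r=0$. In particular, $\sigma\le1/2$ for large $n$, and $\theta_j\ne0$ for all $j\in J$.

Finally, let $\psi$ act entrywise. A Gaussian union bound gives $\|X^\top\psi(\epsilon)\|_\infty/n\le2\|\psi\|_\infty\delta$ with probability tending to one. Using the column bound of Lemma 1,
$$
\frac1n\|X^\top\psi(e)\|_\infty\le o(1)+2\|\psi(e)-\psi(\epsilon)\|_n\le2\operatorname{Lip}(\psi)\,\sigma_\infty+4\|\psi\|_\infty\sqrt r+o(1).
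$$
For small $r_1$, this is less than $t/\chi\le\lambda$. The first-order conditions then force $\theta_j=0$ for all $j\notin J$. ∎
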